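\documentclass[a4paper,UKenglish]{lipics-v2019}
\usepackage{tikz}

\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Coverability in 1-VASS and the Tree Evaluation Problem}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Coverability in 1-VASS and Tree Evaluation}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
We consider the space complexity of finding a path in a weighted graph along
which the accumulated weight never drops below zero. This is the coverability
problem for one-dimensional vector addition systems with states (1-VASS). With
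weights in binary it is $\NL$-hard and lies in $\AC^1$. We show that Tree
Evaluation, which is not known to be in $\NL$, reduces to it in logarithmic
space. The reduction produces acyclic 1-VASS with weights of
$O(\log n\log\log n)$ bits, and it applies also to shortest paths and negative
cycles. The same construction gives new nondeterministic upper bounds for Tree
Evaluation. An unambiguous machine solves it in polynomial time and space
$O(\log n\sqrt{\log\log n})$. For every fixed height $h$, nondeterministic
thrifty branching programs solve it with $k^{4+o(1)}$ states, where $k$ is the
number of node values. Hence the fractional-pebbling bound of $k^{h/2+1}$ for
such programs is not optimal at any height $h\geq 7$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the memory needed to search a graph whose edge weights are
written in binary. We look for a path whose accumulated weight stays
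nonnegative, or simply for a path of least total weight. We prove that both
tasks are at least as hard as the Tree Evaluation Problem, which was proposed
as a candidate for separating logarithmic space from polynomial time. We then
remove the weights from the construction, and obtain nondeterministic
algorithms for Tree Evaluation that use less memory than the earlier ones.

The first of our path problems is known in verification as coverability for
one-dimensional vector addition systems with states (1-VASS). It is
$\NL$-complete when the weights are in unary~\cite{RY86}. For binary weights,
Almagor, Cohen, P\'erez, Shirmohammadi and Worrell~\cite{ACPSW20} placed it in
$\NC^2$, and showed that it remains solvable in polynomial time when disequality
tests are added. Shakiba, Sinclair-Banks and Zetzsche~\cite{SSZ25} lowered the
$\NC^2$ bound to $\AC^1$. This leaves open whether binary weights make the
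problem any harder than graph reachability: a machine can guess a path in
logarithmic space, but it has no room for the running sum. The same gap between
$\NL$ and $\AC^1$ has long stood for shortest paths; see~\cite{Cook85}.
Mulmuley and Shah~\cite{MS01} proved a lower bound for shortest paths on
parallel machines without bit operations. We know of no earlier reduction to
either problem from a problem that involves no weights and is not known to be
in $\NL$.

In the Tree Evaluation Problem, each leaf of a complete binary tree of height
$h$ holds one of $k$ values, and each internal node holds the table of a binary
operation on these values. The task is to evaluate the root. Cook, McKenzie,
Wehr, Braverman and Santhanam~\cite{CMWBS12} introduced the problem with the aim
of showing that it lies outside $\mathsf{L}$, and even outside $\NL$. On inputs
of length $n$, the recursive algorithm takes polynomial time and space
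$O(\log^2 n)$. Cook and Mertz~\cite{CM24} reduced the space to
$O(\log n\log\log n)$, and Stoeckl and Goldreich saved a further factor of
$\log\log\log n$; see~\cite{Gol24}. These algorithms take superpolynomial time.
The Cook--Mertz algorithm underlies Williams's simulation of time $t$ in space
$O(\sqrt{t\log t})$~\cite{Wil25}. Henzinger, Pyne and Ragavan~\cite{HPR26}
recover polynomial time with the help of $2^{O(\log^{\varepsilon}n)}$ bits of
catalytic memory. To the best of our knowledge, nondeterminism has not been
shown to improve any of these space bounds, and membership in $\NL$ is open.

Our first result (Theorem~\ref{thm:hard}) is a logarithmic-space reduction from
Tree Evaluation to coverability in acyclic 1-VASS. The weights have only
$O(\log n\log\log n)$ bits, whereas with $O(\log n)$ bits coverability is in
$\NL$. Thus an $\NL$ algorithm for coverability would put Tree Evaluation in
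$\NL$, and would simulate deterministic time $t$ in nondeterministic space
$O(\sqrt{t})$ for constructible $t$. The difficulty in the reduction is that a
control state can hold only a constant number of node values, while a recursive
evaluation has a value pending at every level. We let a path guess each pending
value, add an encoding of it to a register shared by all levels, and forget it.
The guess is never compared with the true value. Instead, a recursive call
before the addition and another one after it each contribute a term to the
weight of the path, and these terms combine to give the squared distance between
the guess and the truth.

Our second result (Theorem~\ref{thm:space}) comes from replacing these terms by
short fingerprints, kept on a stack. It states that an unambiguous
nondeterministic machine solves Tree Evaluation in space
$O(\log n\sqrt{\log\log n})$ and, simultaneously, in polynomial time. We do not
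improve the deterministic space bound.

The resulting algorithm is \emph{thrifty}: an accepting computation consults the
table of a node only at the true values of its children. It is shown
in~\cite{CMWBS12} that deterministic thrifty branching programs need
$\Omega(k^h)$ states, that fractional pebbling gives nondeterministic thrifty
programs with $O(k^{h/2+1})$ states, and that the latter bound is tight for
$h\leq 4$. Larger heights were left open. Lower bounds of the form
$k^{\Omega(h)}$ were later obtained under additional restrictions, such as being
read-once or bitwise independent~\cite{KS15,Liu13}. The Cook--Mertz algorithm
does not bear on this question, since it reads entire tables. Our third result
(Theorem~\ref{thm:thrifty}) shows that the exponent is in fact bounded:
$k^{4+o(1)}$ states suffice at every fixed height.

Several ingredients come from earlier work. Recursive layered graphs in which an
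optimal path shifts its position by a computed amount appear in the lower bounds
for parametric shortest paths of Carstensen~\cite{Car83} and of Mulmuley and
Shah~\cite{MS01}. Eliciting a true report through a quadratic penalty is Brier's
scoring rule, as used in rational proofs~\cite{AM12}. Sharing registers between
levels of a recursion is the method of catalytic
computation~\cite{BCKLS14,CM24}, and inner products of a register with an
encoded node value are used in~\cite{HPR26}. Our encodings and fingerprints
follow Behrend's convexity argument~\cite{Beh46} and the construction of graphs
with many large induced matchings by Fischer et al.~\cite{FLNRRS02}.

\section{Definitions}\label{sec:def}

We write $[k]$ for $\{0,\ldots,k-1\}$ and $\norm{\cdot}$ for the Euclidean norm.
Logarithms are to base $2$ unless indicated otherwise. All reductions are
many-one and computable in logarithmic space. A nondeterministic machine is
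\emph{unambiguous} if it has at most one accepting computation on each input.

\subparagraph*{1-VASS and the Coverability Problem.}
A \emph{1-VASS} $(Q,\Delta,w)$ consists of a finite set $Q$ of states, a set
$\Delta\subseteq Q\times Q$ of transitions, and weights $w:\Delta\to\ZZ$ written
in binary. It is \emph{acyclic} if the graph $(Q,\Delta)$ is. A \emph{run} is a
sequence of configurations $(q_i,x_i)\in Q\times\NN$ with
$(q_i,q_{i+1})\in\Delta$ and $x_{i+1}=x_i+w(q_i,q_{i+1})$. Given states $s$ and
$t$, the \emph{Coverability Problem} is to decide whether some run from $(s,0)$
ends in state $t$. The \emph{Unboundedness Problem} is to decide whether runs
from $(s,0)$ reach infinitely many configurations.

\subparagraph*{The Tree Evaluation Problem.}
Let $h,k\geq 2$. An instance is a complete binary tree with $h$ levels, so that
the root has depth $0$ and the leaves have depth $h-1$. Each leaf $u$ carries a
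value $\val(u)\in[k]$. Each internal node $u$ has children $u_1,u_2$ and carries
the table of a function $f_u:[k]^2\to[k]$. Its value is
$\val(u):=f_u(\val(u_1),\val(u_2))$. The question is whether $\val(\rt)=1$.
Throughout, $n=\Theta(2^hk^2\log k)$ denotes the length of the instance. Thus
$h+\log k=\Theta(\log n)$, and $6^h$ is polynomial in $n$.

\subparagraph*{Thrifty Branching Programs.}
Fix $h$ and $k$, and regard the leaf values and the table entries as variables
ranging over $[k]$. A \emph{nondeterministic branching program} is a directed
multigraph with an initial state and an accepting state. Every state other than
the accepting one is labelled by a variable, and every edge is labelled by an
element of $[k]$. A \emph{computation} on an instance is a path from the initial
state that leaves each state along an edge labelled by the value of its
variable. The program \emph{solves} Tree Evaluation if the instances with a
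computation ending in the accepting state are exactly the positive ones.
Following~\cite{CMWBS12}, it is \emph{thrifty} if an accepting computation reads
a variable $f_u(a_1,a_2)$ only when $a_1=\val(u_1)$ and $a_2=\val(u_2)$.

\section{Hardness of Coverability for 1-VASS}\label{sec:hard}

Fix an instance of Tree Evaluation. We build a layered graph with integer edge
costs in which the cheapest path is forced to evaluate the tree correctly.
Section~\ref{sec:scores} introduces the identity that we use to price a guess.
Section~\ref{sec:graph} defines the graph and Section~\ref{sec:cost} determines
the costs of its paths. Section~\ref{sec:reduction} turns the graph into a
1-VASS.

\subsection{Registers and Scores}\label{sec:scores}

An \emph{encoding} with base $B\geq2$ and dimension $d\geq1$ is an injective map
$a\mapsto\bar a$ from $[k]$ to $[B]^d$. We fix an encoding and leave its choice
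until later. A \emph{register} is a vector $x=(x_0,x_1,\ldots,x_d)\in\ZZ^{1+d}$.
To \emph{record} a value $a\in[k]$ in a register is to add the vector
\[
  e(a):=\bigl(\norm{\bar a}^2,\bar a_1,\ldots,\bar a_d\bigr).
\]
For $c\in[k]$ we define two \emph{scores} of a register $x$:
\[
  \lambda_c(x):=x_0-2\sum_{l=1}^d \bar c_l\,x_l
  \qquad\text{and}\qquad
  \mu_c(x):=\lambda_c(x)+\norm{\bar c}^2 .
\]
The first is meant to be taken before a value is recorded and the second
afterwards.

\begin{lemma}\label{lem:identity}
For every register $x$ and all $a,c\in[k]$,
\[
  \mu_c(x+e(a))-\lambda_c(x)=\norm{\bar a-\bar c}^2 .
\]
This number is $0$ if $a=c$ and is at least $1$ otherwise.
\end{lemma}
\begin{proof}
Since $\lambda_c$ is linear, the left-hand side equals
$\lambda_c(e(a))+\norm{\bar c}^2
=\norm{\bar a}^2-2\langle\bar a,\bar c\rangle+\norm{\bar c}^2$.
The last claim holds because the encoding is injective and integral.
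\end{proof}

Each of the two scores in Lemma~\ref{lem:identity} depends only on $c$ and on
the contents of the register at one moment. So $a$ and $c$ need never be known
at the same time.

\begin{example}
Let $k=B=3$, $d=1$ and $\bar a=a$. Then $e(0)=(0,0)$, $e(1)=(1,1)$ and
$e(2)=(4,2)$. Take $x=e(1)+e(2)=(5,3)$ and $c=2$, so that $\lambda_2(x)=-7$.
Recording $0$, $1$ or $2$ in $x$ gives $(5,3)$, $(6,4)$ or $(9,5)$. The
$\mu_2$-scores of these registers are $-3$, $-6$ and $-7$, and only the last
equals $\lambda_2(x)$. The register alone does not reveal what was recorded
last: $(6,4)$ is also obtained by recording $2$ in $e(1)+e(1)$.
\end{example}

A sum of at most $j$ vectors of the form $e(a)$ lies in
\[
  R_j:=\{0,\ldots,jdB^2\}\times\{0,\ldots,jB\}^d .
\]
We have $R_0=\{0\}$, $R_j\subseteq R_{j+1}$, and $R_j+e(a)\subseteq R_{j+1}$ for
every $a$. Put $R:=R_{h-1}$. For all $x\in R$ and $c\in[k]$,
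\begin{equation}\label{eq:bounds}
  |\lambda_c(x)|,\ |\mu_c(x)|\leq 2hdB^2,
  \qquad\text{and moreover}\qquad
  |R|\leq hdB^2(hB)^d .
\end{equation}

We use one register for left children and one for right children. A
\emph{context} is a pair $z=(z_1,z_2)\in R^2$. For
$\mathbf a=(a_1,a_2)\in[k]^2$ we write $e(\mathbf a):=(e(a_1),e(a_2))$.

\subsection{Inductive Construction of the Graph}\label{sec:graph}

All graphs in the construction are layered. Each layer is a copy of $R^2$, and
each edge leads from one layer to the next and has an integer cost. We write
$G\cdot G'$ for the graph obtained from disjoint copies of $G$ and $G'$ by
identifying the last layer of $G$ with the first layer of $G'$. A
\emph{traversal} is a path from the first layer to the last, and its cost is the
sum of the costs of its edges.

Let $K$ be the least power of two with $K\geq 32hdB^2$. A \emph{charge of depth
$j$} is a function $g:R^2\times[k]\to\ZZ$ whose absolute value is at most $K^j$.
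For a node $u$ and a charge $g$, both of depth $j$, we define a graph $G(u,g)$.
Its purpose is to preserve the context $z$ at a cost of $g(z,\val(u))$.

If $u$ is a leaf then $G(u,g)$ has two layers. For each $z\in R^2$ it has an
edge from $z$ to $z$ of cost $g(z,\val(u))$.

Now let $u$ be an internal node. For $i\in\{1,2\}$ define
\[
  g_i^-(z,c):=-8K^j\lambda_c(z_i)
  \qquad\text{and}\qquad
  g_i^+(z,c):=16K^j\mu_c(z_i).
\]
By~\eqref{eq:bounds} and the choice of $K$, these are charges of depth $j+1$. So
we may put
\[
  A^-:=G(u_1,g_1^-)\cdot G(u_2,g_2^-)
  \qquad\text{and}\qquad
  A^+:=G(u_1,g_1^+)\cdot G(u_2,g_2^+).
\]
We also need two graphs $\Add$ and $\Sub$, with two layers each. For every
$z\in R_j^2$ and $\mathbf a\in[k]^2$:
\begin{itemize}
\item $\Add$ has an edge from $z$ to $z+e(\mathbf a)$, of cost
  $g(z,f_u(\mathbf a))$;
\item $\Sub$ has an edge from $z+e(\mathbf a)$ to $z$, of cost $0$.
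\end{itemize}
We say that these edges \emph{guess $\mathbf a$ at $u$}. Since $e$ is injective,
the endpoints of an edge determine its guess. Finally, as shown in
Figure~\ref{fig:gadget},
\[
  G(u,g):=A^-\cdot\Add\cdot A^+\cdot\Sub\cdot A^- .
\]
This graph is made of six graphs for the children and two further layers of
edges. By induction, every traversal of $G(u,g)$ has exactly
$(7\cdot6^{h-1-j}-2)/5<6^h$ edges.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  box/.style={draw,minimum width=12mm,minimum height=8mm},
  lab/.style={font=\scriptsize}]
\node[box] (a) at (0,0) {$A^-$};
\node[box] (b) at (2.6,0) {$\Add$};
\node[box] (c) at (5.2,0) {$A^+$};
\node[box] (d) at (7.8,0) {$\Sub$};
\node[box] (e) at (10.4,0) {$A^-$};
\draw[->] (-1.4,0) -- node[above,lab]{$z$} (a);
\draw[->] (a) -- node[above,lab]{$z$} (b);
\draw[->] (b) -- node[above,lab]{$y$} (c);
\draw[->] (c) -- node[above,lab]{$y$} (d);
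\draw[->] (d) -- node[above,lab]{$z'$} (e);
\draw[->] (e) -- node[above,lab]{$z'$} (11.8,0);
\node[lab] at (0,-0.8) {$-8K^j\sum_i\lambda_{v_i}(z_i)$};
\node[lab] at (2.6,-0.8) {$g(z,f_u(\mathbf a))$};
\node[lab] at (5.2,-0.8) {$16K^j\sum_i\mu_{v_i}(y_i)$};
\node[lab] at (7.8,-0.8) {$0$};
\node[lab] at (10.4,-0.8) {$-8K^j\sum_i\lambda_{v_i}(z'_i)$};
\end{tikzpicture}
\caption{A traversal of $G(u,g)$ whose guesses below $u$ are all true. It
guesses $\mathbf a$ in $\Add$ and $\mathbf b$ in $\Sub$, so that
$y=z+e(\mathbf a)=z'+e(\mathbf b)$. The cost of each part is shown beneath it,
with $v_i=\val(u_i)$.}\label{fig:gadget}
\end{figure}

\subsection{The Cost of a Traversal}\label{sec:cost}

A guess at a node $u$ is \emph{true} if it equals $(\val(u_1),\val(u_2))$. A
traversal is \emph{truthful} if all its guesses, at all nodes, are true. A false
guess can benefit a path in two ways: it can lower the cost of the edge that
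makes it, and it can alter the context seen by the rest of the path. The next
proposition shows that the penalty outweighs both benefits.

\begin{proposition}\label{prop:cost}
Let $u$ be a node and $g$ a charge, both of depth $j$.
\begin{enumerate}
\item For every $z\in R_j^2$, the graph $G(u,g)$ has a truthful traversal
  starting in $z$.
\item A truthful traversal that starts in $z$ ends in $z$ and costs
  $g(z,\val(u))$.
\item Every traversal that is not truthful costs at least $6K^j$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction from the leaves upwards. If $u$ is a leaf then every traversal
is truthful and the claims are immediate. Let $u$ be internal and write
$\mathbf v=(v_1,v_2):=(\val(u_1),\val(u_2))$.

For Item~1, note that $z$ and $z+e(\mathbf v)$ both lie in $R_{j+1}^2$. By
Items~1 and~2 for the children, $A^-$ has a truthful traversal from $z$ to
itself, and $A^+$ has one from $z+e(\mathbf v)$ to itself. We join these by the
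edges of $\Add$ and $\Sub$ that guess $\mathbf v$.

For Items~2 and~3, let $\pi$ be any traversal of $G(u,g)$. It contains six
traversals of graphs for the children, which we call its \emph{calls}.

\medskip\noindent
\textbf{Case (i): some call is not truthful.} Then $\pi$ is not truthful. By
induction this call costs at least $6K^{j+1}$. Each of the other five calls
costs at least $-K^{j+1}$, by Item~2 if it is truthful and by Item~3 if it is
not. The edge of $\Add$ costs at least $-K^j$. Since $K\geq7$, the cost of $\pi$
is at least
\[
  6K^{j+1}-5K^{j+1}-K^j=(K-1)K^j\geq 6K^j .
\]

\noindent
\textbf{Case (ii): all six calls are truthful.} By induction each call preserves
the context. Let $\pi$ start in $z$, guess $\mathbf a$ in $\Add$, guess
$\mathbf b$ in $\Sub$, and end in $z'$. Then it enters and leaves $A^+$ in the
context $y=z+e(\mathbf a)=z'+e(\mathbf b)$. By Item~2 for the children, the cost
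of $\pi$ is
\[
  g(z,f_u(\mathbf a))+8K^j\sum_{i=1}^2
  \bigl(-\lambda_{v_i}(z_i)+2\mu_{v_i}(y_i)-\lambda_{v_i}(z'_i)\bigr).
\]
We apply Lemma~\ref{lem:identity} once to $y_i=z_i+e(a_i)$ and once to
$y_i=z'_i+e(b_i)$. The cost becomes
\[
  g(z,f_u(\mathbf a))+8K^j\sum_{i=1}^2
  \bigl(\norm{\overline{a_i}-\overline{v_i}}^2
       +\norm{\overline{b_i}-\overline{v_i}}^2\bigr).
\]
If $\mathbf a=\mathbf b=\mathbf v$ then $\pi$ is truthful, $z'=z$, and the cost
is $g(z,f_u(\mathbf v))=g(z,\val(u))$. Otherwise $\pi$ is not truthful and the
sum is at least $1$, so the cost is at least $-K^j+8K^j\geq6K^j$.
\end{proof}

\subsection{Completing the Reduction}\label{sec:reduction}

Define a charge $g_0$ of depth $0$ by $g_0(z,1):=0$ and $g_0(z,c):=1$ for
$c\neq1$. Put $G:=G(\rt,g_0)$. Let $p$ and $q$ be the copies of the zero context
in the first and last layers of $G$. Proposition~\ref{prop:cost} gives
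\begin{equation}\label{eq:main}
  \val(\rt)=1
  \quad\Longleftrightarrow\quad
  \text{$G$ has a $p$-$q$ path of cost at most $0$.}
\end{equation}

We regard $G$ as a 1-VASS in which the weight of a transition is the negative of
its cost. Put $C:=(8K)^h$. We add new states $s$ and $t$, a transition $(s,p)$
of weight $C$, and a transition $(q,t)$ of weight $-C$. A path in $G$ has fewer
than $6^h$ edges, each with a cost of absolute value at most $K^{h-1}$. Hence
every path of $G$ that starts in $p$ gives a run from $(p,C)$. On reaching $q$,
this run can proceed to $t$ exactly when the path has cost at most $0$.
By~\eqref{eq:main}, some run from $(s,0)$ ends in $t$ if and only if
$\val(\rt)=1$.

It remains to choose the encoding and to bound the resources. Take $B:=h$ and
$d:=\lceil\log_hk\rceil$, and let $\bar a$ be the vector of base-$B$ digits of
$a$. Then $h^d<hk$, and so~\eqref{eq:bounds} gives $|R|\leq h^5dk^2$. The graph
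$G$ therefore has at most $6^h|R|^2$ vertices, which is polynomial in $n$. Also
$K<64h^3d$, so every weight has $O(h\log(hd))=O(\log n\log\log n)$ bits.

A layer of edges in $G$ is specified by choosing one of eight parts at each of
fewer than $h$ levels of the construction. This address has $O(h)$ bits. It
determines the node, the charge, and whether the layer belongs to a leaf, to
$\Add$ or to $\Sub$. The reduction runs through the addresses in order, and for
each address it runs through all contexts and guesses. It needs only leaf values
and table entries from the input. Each weight is an integer of $O(\log n)$ bits
multiplied by a power of two, so it can be written out in logarithmic space. We
have proved the following.

\begin{theorem}\label{thm:hard}
The Tree Evaluation Problem reduces in logarithmic space to the Coverability
Problem for acyclic 1-VASS. On instances of length $n$, the reduction produces
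weights of $O(\log n\log\log n)$ bits.
\end{theorem}

We record two consequences, which are proved in Appendices~\ref{apx:paths}
and~\ref{apx:time}.

\begin{corollary}\label{cor:paths}
The Tree Evaluation Problem reduces in logarithmic space to each of the
following problems, with all numbers in binary:
\begin{enumerate}
\item the Unboundedness Problem for 1-VASS;
\item deciding whether two vertices of an undirected graph with positive edge
  lengths are within a given distance;
\item deciding whether a directed graph has a negative cycle.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:time}
Suppose that the Coverability Problem for 1-VASS is in $\NL$. Then Tree
Evaluation is in $\NL$. Moreover, for multitape Turing machines,
$\mathsf{DTIME}(t)\subseteq\mathsf{NSPACE}(\sqrt t)$ for every time bound $t$
that is at least linear and for which $\lceil\sqrt t\rceil$ is
space-constructible.
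\end{corollary}

\section{Tree Evaluation without Weights}\label{sec:upper}

The counter in Section~\ref{sec:hard} acts as a stack, with the scores of each
depth held at their own scale. In this section we keep such a stack explicitly.
Scores can then be compared for equality, and for that purpose a few bits of
each score are enough.

Fix an encoding. A \emph{fingerprint} of size $M\geq2$ is a function
$\varphi:\ZZ\to[M]$ such that
\begin{equation}\label{eq:fingerprint}
  \varphi\bigl(m+\norm{\bar a-\bar c}^2\bigr)\neq\varphi(m)
  \qquad\text{for all $m\in\ZZ$ and all distinct $a,c\in[k]$.}
\end{equation}
In place of charges we use five functions from $R^2\times[k]$ to $[M]$, which we
call \emph{queries}. They are the function $g_0$ of Section~\ref{sec:reduction}
and, for $i\in\{1,2\}$, the functions
\[
  \ell_i(z,c):=\varphi(\lambda_c(z_i))
  \qquad\text{and}\qquad
  m_i(z,c):=\varphi(\mu_c(z_i)).
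\]

The nondeterministic procedure $\Probe(u,g)$ takes a node $u$ of depth $j$ and a
query $g$. It works on a single global context $z$. If $u$ is a leaf, it returns
$g(z,\val(u))$. Otherwise it performs the following steps.
\begin{enumerate}
\item For $i=1,2$, set $\alpha_i:=\Probe(u_i,\ell_i)$.
\item Guess $\mathbf a\in[k]^2$. Set $\beta:=g(z,f_u(\mathbf a))$ and then
  $z:=z+e(\mathbf a)$. Discard $\mathbf a$.
\item For $i=1,2$, abort unless $\Probe(u_i,m_i)=\alpha_i$.
\item Guess $\mathbf b\in[k]^2$, and abort unless $z-e(\mathbf b)\in R_j^2$. Set
  $z:=z-e(\mathbf b)$. Discard $\mathbf b$.
\item For $i=1,2$, abort unless $\Probe(u_i,\ell_i)=\alpha_i$.
\item Return $\beta$.
\end{enumerate}
An abort in a recursive call aborts the whole execution.

\begin{proposition}\label{prop:probe}
Suppose that $\Probe(u,g)$ is called on a node of depth $j$ with $z\in R_j^2$.
Then the context stays in $R^2$ in every execution, and exactly one execution
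does not abort. That execution makes only true guesses, restores $z$, and
returns $g(z,\val(u))$.
\end{proposition}
\begin{proof}
We again use induction from the leaves, where the claim is clear. Let $u$ be
internal, put $\mathbf v=(v_1,v_2):=(\val(u_1),\val(u_2))$, and let $z$ denote
the initial context. We follow an execution for as long as it does not abort.
Each recursive call will start from a context in $R_{j+1}^2$, so the induction
hypothesis applies to it.

Step~1 leaves the context unchanged and sets
$\alpha_i=\varphi(\lambda_{v_i}(z_i))$. Step~2 changes the context to
$y:=z+e(\mathbf a)\in R_{j+1}^2$. By Lemma~\ref{lem:identity}, Step~3 tests
whether
\[
  \varphi\bigl(\lambda_{v_i}(z_i)+\norm{\overline{a_i}-\overline{v_i}}^2\bigr)
  =\varphi\bigl(\lambda_{v_i}(z_i)\bigr)
  \qquad(i=1,2).
\]
By~\eqref{eq:fingerprint}, both tests succeed exactly when
$\mathbf a=\mathbf v$. In that case $\beta=g(z,\val(u))$ and
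$\alpha_i=\varphi(\mu_{v_i}(y_i))$.

Step~4 changes the context to some $z'\in R_j^2$ with $y=z'+e(\mathbf b)$. The
guess $\mathbf b=\mathbf v$ is permitted, since it gives $z'=z$. By
Lemma~\ref{lem:identity},
$\alpha_i=\varphi\bigl(\lambda_{v_i}(z'_i)
+\norm{\overline{b_i}-\overline{v_i}}^2\bigr)$,
and Step~5 compares this with $\varphi(\lambda_{v_i}(z'_i))$.
By~\eqref{eq:fingerprint}, both comparisons succeed exactly when
$\mathbf b=\mathbf v$. So both guesses are forced, and by induction so are the
executions of the six calls.
\end{proof}

Our algorithm calls $\Probe(\rt,g_0)$ with the zero context and accepts if the
result is $0$. By Proposition~\ref{prop:probe} it is correct and unambiguous.
Every execution makes fewer than $6^h$ calls. A suspended call stores only its
query, its place in the program, and the three elements
$\alpha_1,\alpha_2,\beta$ of $[M]$. The places stored on the stack determine the
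current node. Hence the context and the stack together occupy
\begin{equation}\label{eq:memory}
  2\log|R|+O(h\log M)
\end{equation}
bits. Our two upper bounds come from two ways of balancing these terms.

\subsection*{An $O(\log n\sqrt{\log\log n})$ Upper Bound}

If distinct values have encodings that are far apart, then a fingerprint can
ignore the low-order part of a score. Its size then no longer depends on the
dimension. We use the following standard form of the Gilbert--Varshamov bound,
whose proof is included in Appendix~\ref{apx:code}.

\begin{lemma}\label{lem:code}
Let $B\geq5$ be a prime and let $r:=\lceil\log_Bk\rceil$. There is an encoding
with base $B$ and dimension $4r$ such that
$r\leq\norm{\bar a-\bar c}^2\leq4rB^2$ for all distinct $a,c\in[k]$. It can be
computed deterministically in space $O(\log(kB))$ and time polynomial in $kB$.
\end{lemma}

\begin{theorem}\label{thm:space}
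The Tree Evaluation Problem is decided by an unambiguous nondeterministic Turing
machine that runs in polynomial time and in space
$O\bigl((h+\log k)\sqrt{\log h}\bigr)$. In particular, the space used is
$O(\log n\sqrt{\log\log n})$.
\end{theorem}
\begin{proof}
Let $B$ be the least prime that is at least
$\max(5,2^{\lceil\sqrt{\log h}\rceil})$. By Bertrand's postulate,
$\log B=\Theta(\sqrt{\log h})$. Take the encoding of Lemma~\ref{lem:code}, put
$M:=4B^2+1$, and define
\[
  \varphi(m):=\lfloor m/r\rfloor\bmod M .
\]
If $r\leq\delta\leq4rB^2$ then
$1\leq\lfloor(m+\delta)/r\rfloor-\lfloor m/r\rfloor\leq4B^2<M$. So $\varphi$
satisfies~\eqref{eq:fingerprint}.

The stack occupies $O(h\log M)=O(h\sqrt{\log h})$ bits. The dimension is
$d=4r=O(1+\log k/\sqrt{\log h})$. Stored coordinate by coordinate, the context
therefore occupies
\[
  O(d\log(hB))=O\bigl(\log h+\log k\sqrt{\log h}\bigr)
\]
bits. The work between recursive calls consists of reading an input entry and
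computing encodings, scores and fingerprints. It takes polynomial time and
$O(h+\log k)$ further bits, which are reused. As there are fewer than $6^h$
calls, every execution takes polynomial time.
\end{proof}

\subsection*{A $k^{4+o(1)}$ Upper Bound for Thrifty Programs}

When $h$ is fixed we can afford longer fingerprints, and we choose the encoding
so as to make the context short.

\begin{theorem}\label{thm:thrifty}
For all $h,k\geq2$, the Tree Evaluation Problem with height $h$ and $k$ values
is solved by a nondeterministic thrifty branching program with
$k^4\cdot2^{O(h\sqrt{\log k})}$ states. For fixed $h$ this is $k^{4+o(1)}$.
\end{theorem}
\begin{proof}
Put $d:=\lceil\sqrt{\log k}\rceil$ and $B:=\lceil k^{1/d}\rceil$, and let
$\bar a$ be the vector of base-$B$ digits of $a$. Put $M:=dB^2$ and
$\varphi(m):=m\bmod M$. For distinct $a,c$ we have
$1\leq\norm{\bar a-\bar c}^2<M$, so $\varphi$ is a fingerprint. Since
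$B\leq2k^{1/d}$, we have $\log M=O(\sqrt{\log k})$ and $B^d\leq2^dk$.
By~\eqref{eq:bounds},
\[
  \log|R|\leq\log k+O\bigl(\log h\sqrt{\log k}\bigr).
\]

Consider the configurations in which the algorithm, in some execution on some
instance, is about to read an input variable. Such a configuration consists of
the context, the stack and, if the variable is a table entry, the pair
$\mathbf a$. By~\eqref{eq:memory}, their number is at most
\[
  |R|^2\cdot M^{O(h)}\cdot k^2=k^4\cdot2^{O(h\sqrt{\log k})} .
\]
We take these configurations as states, each labelled by the variable to be
read, and add an accepting state. There is an edge labelled $c$ from a state
$\sigma$ to a state $\sigma'$ if the algorithm, having read $c$ in $\sigma$, can
reach $\sigma'$ without reading another variable. The algorithm makes no guess
before it reads the leftmost leaf, so there is a unique initial state.

On each instance, the accepting computations of this program correspond to the
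accepting executions of the algorithm. Hence the program solves Tree Evaluation.
Tables are read only in Step~2, at the guessed pair. By
Proposition~\ref{prop:probe}, every guess in an accepting execution is true, so
the program is thrifty.
\end{proof}

For fixed $h\geq7$ this number of states is $o(k^{h/2+1})$. Thus fractional
pebbling does not give optimal thrifty programs at those heights.

\section{Conclusion}

A single counter with binary updates is enough to evaluate a balanced tree of
arbitrary tables. Consequently, lowering the complexity of coverability in
1-VASS, or of shortest paths, from $\AC^1$ to $\NL$ would also place Tree
Evaluation in $\NL$. This does not determine the exact complexity of
coverability. We have not shown hardness for $\mathsf{LOGCFL}$ or $\AC^1$, and
Theorem~\ref{thm:space} shows that a reduction from Tree Evaluation can account
for nondeterministic space at most $O(\log n\sqrt{\log\log n})$. We do not know
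whether the factor $\sqrt{\log\log n}$ can be removed, or whether that bound can
be achieved deterministically. For nondeterministic thrifty programs, it remains
to decide whether the exponent $4$ is optimal at large heights.

\begin{thebibliography}{99}

\bibitem{ACPSW20}
S.~Almagor, N.~Cohen, G.~A. P\'erez, M.~Shirmohammadi, and J.~Worrell.
Coverability in 1-VASS with disequality tests.
In \emph{CONCUR}, LIPIcs 171, 38:1--38:20, 2020. arXiv:1902.06576.

\bibitem{AM12}
P.~D. Azar and S.~Micali.
Rational proofs.
In \emph{STOC}, 2012.

\bibitem{Beh46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Natl. Acad. Sci. USA}, 32(12), 1946.

\bibitem{BCKLS14}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman.
Computing with a full memory: catalytic space.
In \emph{STOC}, 2014.

\bibitem{Car83}
P.~J. Carstensen.
\emph{The complexity of some problems in parametric linear and combinatorial
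programming}.
PhD thesis, University of Michigan, 1983.

\bibitem{CM24}
J.~Cook and I.~Mertz.
Tree evaluation is in space $O(\log n\cdot\log\log n)$.
In \emph{STOC}, 2024.

\bibitem{Cook85}
S.~A. Cook.
A taxonomy of problems with fast parallel algorithms.
\emph{Information and Control}, 64, 1985.

\bibitem{CMWBS12}
S.~A. Cook, P.~McKenzie, D.~Wehr, M.~Braverman, and R.~Santhanam.
Pebbles and branching programs for tree evaluation.
\emph{ACM Trans. Comput. Theory}, 3(2), 2012.

\bibitem{FLNRRS02}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and
A.~Samorodnitsky.
Monotonicity testing over general poset domains.
In \emph{STOC}, 2002.

\bibitem{Gol24}
O.~Goldreich.
Solving tree evaluation in $o(\log n\cdot\log\log n)$ space.
\emph{Electronic Colloquium on Computational Complexity}, 2024.

\bibitem{HPR26}
A.~Henzinger, E.~Pyne, and S.~Ragavan.
Catalytic tree evaluation from matching vectors.
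Preprint, 2026.

\bibitem{KS15}
B.~Komarath and J.~Sarma.
Pebbling, entropy, and branching program size lower bounds.
\emph{ACM Trans. Comput. Theory}, 7(2), 2015.

\bibitem{Liu13}
D.~Liu.
Pebbling arguments for tree evaluation.
Preprint, 2013.

\bibitem{MS01}
K.~Mulmuley and P.~Shah.
A lower bound for the shortest path problem.
\emph{J. Comput. Syst. Sci.}, 63(2), 2001.

\bibitem{RY86}
L.~E. Rosier and H.-C. Yen.
A multiparameter analysis of the boundedness problem for vector addition
systems.
\emph{J. Comput. Syst. Sci.}, 32(1), 1986.

\bibitem{SSZ25}
Y.~Shakiba, H.~Sinclair-Banks, and G.~Zetzsche.
A complexity dichotomy for semilinear target sets in automata with one counter.
In \emph{LICS}, 2025. arXiv:2505.13749.

\bibitem{Wil25}
R.~R. Williams.
Simulating time with square-root space.
In \emph{STOC}, 2025.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:paths}}\label{apx:paths}

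We keep the notation of Section~\ref{sec:reduction}.

For Item~1, add a self-loop of weight $1$ on $t$. It is the only cycle, so
$(s,0)$ reaches infinitely many configurations exactly when some run from it
ends in $t$.

For Item~2, forget the directions in $G$ and give each edge the length $C$ plus
its cost, which is positive. Let $L<6^h$ be the number of edges in a traversal.
A $p$-$q$ path has at least $L$ edges, and if it has exactly $L$ then it is a
traversal. A path with more edges has length at least
$(L+1)(C-K^{h-1})>LC$. So, by~\eqref{eq:main}, the distance between $p$ and $q$
is at most $LC$ if and only if $\val(\rt)=1$.

For Item~3, add to $G$ an edge from $q$ to $p$ of cost $-1$. Every simple cycle
consists of this edge and a $p$-$q$ path in $G$. Since costs are integers, the
cycle is negative exactly when the path costs at most $0$. Now
apply~\eqref{eq:main}.

\section{Proof of Corollary~\ref{cor:time}}\label{apx:time}

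The first claim follows from Theorem~\ref{thm:hard}. For the second we use the
reduction of Williams~\cite[Section~3]{Wil25}, with block length
$\lceil\sqrt t\rceil$. Given a deterministic multitape machine running in time
$O(t)$ and an input word, it provides a family of tree evaluation instances,
indexed by strings of $O(\sqrt t)$ bits, with the following properties.
\begin{itemize}
\item Each tree has bounded fan-in, height $O(\sqrt t)$, and values of
  $O(\sqrt t)$ bits.
\item The shape of the tree, the leaf values and the table entries can be
  computed from the input word and the index in space $O(\sqrt t)$.
\item The machine accepts if and only if the root value of some instance records
  an accepting state.
\end{itemize}

We bring these instances into the form of Section~\ref{sec:def}. Replace each
node by a binary tree of constant height whose lower nodes collect the arguments
into tuples. Pad the result to a complete binary tree, using nodes that copy
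their first argument. Finally, let the root output $1$ exactly on the accepting
values. The height and the length of the values remain $O(\sqrt t)$, so each
instance has length $2^{O(\sqrt t)}$.

A nondeterministic machine now guesses an index and runs the assumed $\NL$
algorithm for Tree Evaluation on the corresponding instance. It recomputes each
symbol of that instance when the symbol is needed. This takes space
$O(\sqrt t)$.

\section{Proof of Lemma~\ref{lem:code}}\label{apx:code}

Identify $[B]$ with the field $\mathbb F_B$, and identify each $a\in[k]$ with
its vector of base-$B$ digits in $\mathbb F_B^r$. Let $T$ be the $4r\times r$
matrix with entries $T_{il}=\tau_{i-l}$, where the $5r-1$ elements
$\tau_{1-r},\ldots,\tau_{4r-1}$ of $\mathbb F_B$ are independent and uniformly
distributed.

Let $x\in\mathbb F_B^r$ be nonzero, and let $l$ be least with $x_l\neq0$. The
element $\tau_{i-l}$ has a nonzero coefficient in coordinate $i$ of $Tx$, and it
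does not occur in any earlier coordinate. Hence $Tx$ is uniformly distributed in
$\mathbb F_B^{4r}$. At most $\binom{4r}{r}B^r\leq(16B)^r$ vectors have $r$ or
fewer nonzero coordinates. So the probability that $Tx$ is such a vector for
some nonzero $x$ is at most
\[
  B^r\cdot(16B)^r\cdot B^{-4r}=(16/B^2)^r<1 .
\]

Fix the lexicographically first $T$ for which this does not happen, and put
$\bar a:=Ta$. For distinct $a$ and $c$, the integer vectors $\bar a$ and
$\bar c$ differ in more than $r$ of their $4r$ coordinates, and in each
coordinate they differ by less than $B$. Thus
$r\leq\norm{\bar a-\bar c}^2\leq4rB^2$.

The matrix $T$ is found by trying all choices of the $\tau_i$ against all $x$.
Since $B^r<kB$, this takes space $O(\log(kB))$ and time polynomial in $kB$.

\end{document}
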